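# How Much Does LCR Know About the Vendi Score?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similarity-sensitive entropy comes in two main forms: Leinster–Cobbold–Reeve diversity (LCR) and the Vendi score (VS). Nguyen et al. proved that VS is at least LCR, but their bounds in the other direction never improve on the dataset size $n$. Here we ask how far the comparison can be pushed. For every positive semi-definite similarity matrix and every order $0<q<2$, we prove that VS is at most twice an average of LCR values, obtained by thresholding the squared similarities. When the rows of the matrix are permutations of one another, the factor 2 and the squaring can both be dropped, and equality then holds exactly for ultrametrics. We also construct two $n$-point datasets in $\mathbb R^n$, with exponential similarity, that have the same LCR at every order and every scale. At a suitable common scale, their order-1 Vendi scores are $(1-o(1))n$ and $n^{o(1)}$. For Euclidean data with this similarity, the LCR values determine $\log(2\,\mathrm{VS}_1)$ to within a factor $O(\sqrt{\log n})$, which is optimal up to a factor $O(\sqrt{\log\log n})$.

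## I. Introduction

Most machine-learning datasets contain no repeated elements, so their diversity has to be read from the similarities between elements. LCR [2, 3] does this with the row sums of the similarity matrix, and VS [4, 5] does it with the eigenvalues. Nguyen et al. [1] proved that $\mathrm{VS}\ge\mathrm{LCR}$ at every order $q\geq0$. On 53 datasets they found that the two can be far apart and yet strongly correlated, to a degree that depends on how the similarities are scaled.

This raises the question of what remains to be learned from VS once LCR is known at *every* order and *every* scale. We answer it from both sides. Theorem 1 extracts an upper bound on VS from those values, and identifies trees as the extremal case among homogeneous datasets. Theorem 2 shows that a dataset can essentially attain this bound while another, with exactly the same LCR values, falls short of it by a factor $n^{1-o(1)}$. Theorem 3 shows that the construction is nearly extremal for the similarity measure used in [1]. The Appendix finds the best comparisons that use only one scale. At the default order $q=1$, no fixed rescaling gives an upper bound, which is why Theorem 1 uses an average.

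## II. Related Work

### A. The two sentropies

A *similarity matrix* $Z$ is a symmetric $n\times n$ matrix with entries in $[0,1]$ and unit diagonal. As in Theorem 1 of [1], elements have equal weight and may be repeated. We write $\mathbb E_i$ and $\mathbb E_{ij}$ for averages over indices, and $x_+=\max(x,0)$. Logarithms are natural.

When $Z$ is positive semi-definite (PSD), let $\lambda_a$ be the nonzero eigenvalues of $Z/n$. LCR and VS are

$$D_q(Z)=\Big(\mathbb E_i\,(\mathbb E_j Z_{ij})^{q-1}\Big)^{\frac1{1-q}},\qquad \mathrm{VS}_q(Z)=\Big(\sum_a\lambda_a^q\Big)^{\frac1{1-q}},$$

with limits taken at $q=1$. The *maximum diversity* is $D_{\max}(Z)=\max_p 1/(p^\top Zp)$, over probability vectors $p$. At every order $q\ge0$, it is the largest LCR obtainable by reweighting the elements [6].

The experiments in [1] use the exponential similarity

$$Z_{ij}=e^{-k\|x_i-x_j\|_2},\tag{1}$$

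whose scale $k$ is there called the half-distance. Passing to the entrywise power $Z^{\circ\alpha}$ replaces $k$ by $\alpha k$.

### B. Earlier bounds and examples

The upper bound at $q=1$ in [1] can be rewritten as $\mathrm{VS}_1\le nD_1/D_2$. Its right side is at least $n$, because $D_1\ge D_2$. Bach [7] compares kernel entropies with Shannon entropies of smoothed distributions, but the smoothing is itself defined spectrally. The nearest relative of Theorem 1(b) known to us is the Jodeit–Torchinsky inequality [8], which controls a Fourier transform, up to a constant, by the decreasing rearrangement of the function.

Jozsa and Schlienz [9] showed that making all pairs of quantum states more similar can raise their von Neumann entropy. Small examples of this kind for VS appear in [10, 11]. It is also known that distributions of distances need not determine a metric space [12]. Theorem 2 holds the distances from every point exactly fixed and moves VS across almost its whole range. Its proof borrows random sampling of characters [13, 14] and Fine's estimate for Walsh coefficients [15]. Theorem 3 uses the classical representation of (1) as a mixture of Gaussians [16].

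## III. Theorem: LCR bounds VS

For $0\le s<1$, define the thresholded similarity matrix

$$Z^{[s]}_{ij}=\frac{(Z_{ij}-s)_+}{1-s}.$$

It need not be PSD, but LCR does not require that. For $0<q<\infty$, average its LCR over thresholds:

$$U_q(Z)=\Big(\int_0^1 D_q(Z^{[s]})^{1-q}\,q(1-s)^{q-1}ds\Big)^{\frac1{1-q}},\qquad U_1(Z)=\exp\int_0^1\log D_1(Z^{[s]})\,ds .$$

Define $U_q^{\max}$ in the same way, with $D_{\max}$ in place of $D_q$.

Call $Z$ *homogeneous* if its rows are permutations of one another. Call it *ultrametric* if $Z_{ij}>s$ is an equivalence relation for every $s\in(0,1)$, as happens when similarity comes from a tree.

**Theorem 1.** *Let $Z$ be a PSD similarity matrix.*

*(a) For $0<q<2$,*
$$\mathrm{VS}_q(Z)\le 2\,U_q(Z^{\circ2}).$$

*(b) If $Z$ is homogeneous, then*
$$\mathrm{VS}_q(Z)\le U_q(Z)\quad(0<q<2),\qquad \mathrm{VS}_q(Z)\ge U_q(Z)\quad(2<q<\infty).$$
*At each of these orders, equality holds if and only if $Z$ is ultrametric.*

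*(c) For $0<q<2$, without assuming homogeneity,*
$$\mathrm{VS}_q(Z)\le \tfrac12\,q^{1/(q-1)}\,U_q^{\max}(Z).$$
*At $q=1$ the constant is $e/2<1.36$.*

The proof compares the spectrum with the rows through the function

$$\Psi(t)=\sum_a\big[t^2-(t-\lambda_a)_+^2\big],\qquad t>0.$$

**Lemma 1.** *Fix $t>0$. Let $K$ be obtained from $Z$ by lowering every eigenvalue above $nt$ to $nt$. Put $W=Z-K$ and $\tau_i=W_{ii}$. Then $0\le\tau_i\le1$, $W_{ij}\le\sqrt{\tau_i\tau_j}$, and*

$$\Psi(t)=2t\,\mathbb E_i(1-\tau_i)-\mathbb E_{ij}K_{ij}^2\ \le\ 2t\,\mathbb E_i(1-\tau_i)-\mathbb E_{ij}\big(Z_{ij}-\sqrt{\tau_i\tau_j}\big)_+^2.\tag{2}$$

*Proof.* Both $K$ and $W$ are PSD, and $K_{ii}+W_{ii}=1$. This gives the first two claims. The eigenvalues of $K/n$ are $\min(\lambda_a,t)$, so $\Psi(t)=2t\operatorname{tr}(K/n)-\operatorname{tr}(K/n)^2$, which is the equality. The inequality follows from $K_{ij}\ge Z_{ij}-\sqrt{\tau_i\tau_j}$. ∎

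For a bounded positive random variable $\Lambda$, write

$$M_q(\Lambda)=(q\,\mathbb E\Lambda^{q-1})^{\frac1{1-q}},\qquad M_1(\Lambda)=e^{-1-\mathbb E\log\Lambda}.$$

**Lemma 2.** *Suppose that the expectation defining $M_q(\Lambda)$ is finite, and that*

$$\Psi(t)\le2\,\mathbb E(t-\Lambda)_+\quad\text{for all }t>0.\tag{3}$$

*Then $\mathrm{VS}_q(Z)\le M_q(\Lambda)$ if $0<q<2$. Suppose also that $2\,\mathbb E\Lambda=\sum_a\lambda_a^2$. Then the reverse inequality holds if $2<q<\infty$, and equality at an order $q\ne2$ is equivalent to equality in (3) for all $t$.*

*Proof.* Let $\mu$ equal $\lambda_a$ with probability $\lambda_a$, and let $\xi$ be independent and uniform on $(0,1)$. For $\Lambda_0=\xi\mu$, direct integration gives

$$M_q(\Lambda_0)=\mathrm{VS}_q(Z),\qquad 2\,\mathbb E(t-\Lambda_0)_+=\sum_a2\int_0^{\lambda_a}(t-x)_+\,dx=\Psi(t).$$

Thus $\Delta(t)=\mathbb E(t-\Lambda)_+-\mathbb E(t-\Lambda_0)_+$ is continuous and non-negative.

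Let $f(x)=x^{q-1}/(1-q)$, or $f(x)=-\log x$ if $q=1$. Then $M_q(\Lambda)$ is a strictly increasing function of $\mathbb Ef(\Lambda)$. Choose $R$ larger than both random variables. For $0<x\le R$, Taylor's formula reads

$$f(x)=f(R)+R^{q-2}(R-x)+(2-q)\int_0^R(t-x)_+\,t^{q-3}dt.$$

Taking expectations,

$$\mathbb Ef(\Lambda)-\mathbb Ef(\Lambda_0)=R^{q-2}\Delta(R)+(2-q)\int_0^R\Delta(t)\,t^{q-3}dt.$$

This proves the first claim. The additional hypothesis says that $\mathbb E\Lambda=\mathbb E\Lambda_0$, so $\Delta$ vanishes on $[R,\infty)$. The remaining claims follow. ∎

*Proof of Theorem 1.* Put $\ell_i(s)=\mathbb E_j(Z_{ij}-s)_+$. Then $(1-s)/n\le\ell_i(s)\le1-s$, which makes all the expectations below finite. With $i$ and $s$ independent and uniform,

$$M_q(\ell_i(s))=U_q(Z).$$

We also have, for $0\le\tau\le1$,

$$\mathbb E_j(Z_{ij}-\tau)_+^2=2\int_\tau^1\ell_i(s)\,ds.\tag{4}$$

In each case it remains to verify (3) for a suitable $\Lambda$.

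#### Case 1: part (a)

For $z,a,b\in[0,1]$ we claim that

$$(z-ab)_+\ge\tfrac12\big[(z^2-a^2)_++(z^2-b^2)_+\big].$$

Assume $a\le b$. If $b\le z$, use $z-ab\ge z^2-(a^2+b^2)/2$. If $a\le z<b$, use $z-ab\ge z-a\ge(z^2-a^2)/2$. If $z<a$, the right side is zero.

Square this inequality, drop the cross term and average. By symmetry of $Z$,

$$\mathbb E_{ij}\big(Z_{ij}-\sqrt{\tau_i\tau_j}\big)_+^2\ge\tfrac12\,\mathbb E_{ij}(Z_{ij}^2-\tau_i)_+^2.$$

Let $\tilde\ell_i$ be the function $\ell_i$ of the matrix $Z^{\circ2}$. By (2) and (4),

$$\Psi(t)\le\mathbb E_i\int_{\tau_i}^1\big(2t-\tilde\ell_i(s)\big)\,ds\le2\,\mathbb E\big(t-\tfrac12\tilde\ell_i(s)\big)_+ .$$

Lemma 2 applies, and $M_q(\tfrac12\tilde\ell_i(s))=2U_q(Z^{\circ2})$.

#### Case 2: part (b)

All the $\ell_i$ now equal one continuous, strictly decreasing function $\ell$ on $[0,1]$. Given $t$, choose $s\in[0,1)$ with $\ell(s)=\min(t,\ell(0))$, and put $Y_{ij}=(Z_{ij}-s)_+$. Either $s=0$ or $\ell(s)=t$, so

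$$\mathbb E_{ij}Y_{ij}Z_{ij}=\mathbb E_{ij}Y_{ij}^2+st.$$

The matrix $Y$ is symmetric and non-negative, with row averages at most $t$. Since $W_{ij}\le(\tau_i+\tau_j)/2$,

$$\mathbb E_{ij}Y_{ij}W_{ij}\le t\,\mathbb E_i\tau_i.\tag{5}$$

Substitute $K_{ij}^2=(K_{ij}-Y_{ij})^2+2Y_{ij}(Z_{ij}-W_{ij})-Y_{ij}^2$ into the equality in (2). The terms in $\tau_i$ cancel, and (4) gives

$$\begin{aligned}\Psi(t)+\mathbb E_{ij}(K_{ij}-Y_{ij})^2&\le2t(1-s)-\mathbb E_{ij}Y_{ij}^2\\&=2\int_0^1(t-\ell(u))_+\,du.\end{aligned}\tag{6}$$

Moreover $2\int_0^1\ell=\mathbb E_{ij}Z_{ij}^2=\sum_a\lambda_a^2$. Lemma 2 gives both inequalities in (b).

For the equality statement, let $A_u$ be the 0–1 matrix of the relation $Z_{ij}>u$, so that $Y=\int_s^1A_u\,du$.

Suppose that equality holds at some $q\neq2$. By Lemma 2 and (6), $\int_s^1A_u\,du$ equals the matrix $K$ at $t=\ell(s)$, for every $s\in(0,1)$. The matrix $K$ increases with $t$ in the PSD order. Hence $\int_s^{s'}A_u\,du$ is PSD for $s'>s$. Dividing by $s'-s$ and letting $s'\downarrow s$ shows that $A_s$ is PSD. If it related $i$ to $j$ and $j$ to $l$, but not $i$ to $l$, its quadratic form at $e_i-e_j+e_l$ would be $-1$. So $Z$ is ultrametric.

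Conversely, suppose that $Z$ is ultrametric. By homogeneity, the classes of $A_u$ have a common size. Thus $A_u$ is that size times the orthogonal projection $P_u$ onto vectors that are constant on classes. The ranges of the $P_u$ increase with $u$. It follows that $0\preceq Y\preceq n\ell(s)I$, and that $Y$ acts as $n\ell(s)$ on the range of $P_s$. That range contains the range of the PSD matrix $Z-Y=\int_0^sA_u\,du$, which is zero unless $\ell(s)=t$. Therefore $K=Y$ and $YW=ntW$. Equality holds in (5) and (6), and Lemma 2 gives $\mathrm{VS}_q=U_q$.

#### Case 3: part (c)

Let $\beta(s)$ be the fraction of indices with $\tau_i\le s$, and let $h(s)=(1-s)/D_{\max}(Z^{[s]})$. Since $\sqrt{\tau_i\tau_j}\le\max(\tau_i,\tau_j)$,

$$\mathbb E_{ij}\big(Z_{ij}-\sqrt{\tau_i\tau_j}\big)_+^2\ge2\int_0^1\mathbb E_{ij}\big[(Z_{ij}-s)_+\mathbf 1_{\tau_i\le s}\mathbf 1_{\tau_j\le s}\big]ds\ge2\int_0^1h\beta^2\,ds .$$

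The last step applies the definition of $D_{\max}$ to the uniform distribution on $\{i:\tau_i\le s\}$. Also $\mathbb E_i(1-\tau_i)=\int_0^1\beta$. With $s$ and $\xi$ independent and uniform on $(0,1)$, (2) gives

$$\Psi(t)\le2\int_0^1\!\!\int_0^{\beta(s)}\big(t-2\xi h(s)\big)\,d\xi\,ds\le2\,\mathbb E\big(t-2\xi h(s)\big)_+ .$$

Finally, $M_q(2\xi h(s))=\tfrac12q^{1/(q-1)}U_q^{\max}(Z)$. ∎

## IV. Theorem: equal LCR, unequal VS

In this section datasets are Euclidean and similarity is given by (1). Call two $n$-point datasets *twins* if their points can be matched so that matched points have the same multiset of distances within their own datasets.

Two $n$-point datasets are twins exactly when they have the same LCR at all orders and all scales. One direction is clear. For the other, $D_2,\dots,D_{n+1}$ give the first $n$ power sums of the row sums, and hence their multiset. Some one matching then equates the row sums for infinitely many $k$. A nonzero linear combination of real exponentials has only finitely many zeros, so matched points have the same distances. In particular, $U_q(Z)$ and $U_q(Z^{\circ2})$ are determined by $n$ and the LCR values.

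Let $n=2^m$. A *binary tree dataset* is a family of unit vectors indexed by $\{0,1\}^m$, whose inner products are a non-negative, non-decreasing function of the length of the common prefix. Its similarity matrix is homogeneous and ultrametric.

**Theorem 2.** *For every $m\ge2$ and every binary tree dataset $T$, there are twins $X$ and $X'$, each consisting of $n=2^m$ distinct unit vectors in $\mathbb R^n$, with the following properties. Their similarity matrices are homogeneous, and for all $0<k\le m$,*

$$\log\mathrm{VS}_1(X)\le\log(m+1)+O\big(k\sqrt{m\log m}\big),\tag{7}$$

$$\log\mathrm{VS}_1(X')=\log\mathrm{VS}_1(T)+O(1/m)=\log U_1(X')+O(1/m).\tag{8}$$

*The implied constants are absolute. In particular, if $T$ is an orthonormal basis and $k=\log m$, then*

$$\mathrm{VS}_1(X)=n^{o(1)},\qquad\mathrm{VS}_1(X')=(1-o(1))\,n.$$

We first compress $T$ into few dimensions, which perturbs its inner products. We then sort the perturbations, which restores the spectrum without changing any multiset of distances. The main task is to ensure that the sorted matrix is still a Gram matrix.

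Identify $\{0,1\}^m$ with $\mathbb F_2^m$. For a real function $g$ on this group, the matrix $g(x+y)/n$ has eigenvalues

$$\hat g(\omega)=\mathbb E_x\,g(x)(-1)^{\omega\cdot x}.$$

Call $g$ *admissible* if $\hat g$ is a probability distribution. Equivalently, $g(x+y)$ is the Gram matrix of $n$ unit vectors. Write $H(g)$ for the Shannon entropy of $\hat g$.

Multiplication convolves Fourier transforms. So products of admissible functions are admissible, and $H(g^j)\le jH(g)$. For a mixture with weights $w$ of Shannon entropy $H(w)$, we use the standard bounds

$$\sum_jw_jH(g_j)\le H\Big(\sum_jw_jg_j\Big)\le\sum_jw_jH(g_j)+H(w).\tag{9}$$

Let $V_j$ be the subgroup on which the first $j$ coordinates vanish. The inner products of $T$ are $g_0(x+y)$, where $g_0$ is a convex combination of $\mathbf 1_{V_0},\dots,\mathbf 1_{V_m}$.

**Lemma 3.** *Let $\eta=m^{-6}$. There are admissible functions $g,g',g''$ such that $g'$ is a rearrangement of $g$, both are less than 1 away from $0$, and*

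$$H(g)=O(\log m),\qquad g'=(1-\eta)g_0+\eta g''.$$

*Proof.* Let $l(\omega)$ be the position of the last nonzero coordinate of $\omega$, with $l(0)=0$. The Fourier transform of $\mathbf 1_{V_j}$ is $2^{-j}$ where $l(\omega)\le j$, and zero elsewhere. Hence $g_0$ and

$$u=\frac1{m+1}\sum_{j=0}^m\mathbf 1_{V_j}$$

are admissible, and $\hat u(\omega)\ge2^{-l(\omega)}/(m+1)$.

Put $\varepsilon=\eta/(4m(m+1))$ and $d=\lceil4m/\varepsilon^2\rceil$. Let $c$ be the average of $d$ characters drawn independently from $\hat g_0$. By Hoeffding's inequality and a union bound,

$$\Pr\big(\|c-g_0\|_\infty>\varepsilon\big)\le2^{m+1}e^{-d\varepsilon^2/2}<1.$$

Fix a draw for which $b=c-g_0$ satisfies $\|b\|_\infty\le\varepsilon$. Note that $b(0)=0$. Set

$$g=(1-\eta)c+\eta u=(1-\eta)(g_0+b)+\eta u.$$

Then $g<1$ away from $0$, because $u<1$ there. By (9), $H(g)\le\log d+\eta\log n+\log2=O(\log m)$.

In lexicographic order, each of the $m$ shells $V_j\setminus V_{j+1}$ is an interval. Obtain $b'$ by sorting the values of $b$ within each shell, and set

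$$g'=(1-\eta)(g_0+b')+\eta u.$$

Both $g_0$ and $u$ are constant on shells, so $g'$ is a rearrangement of $g$ with $g'(0)=1$.

The total variation of $b'$ is at most $4m\varepsilon$, since each shell and each of the $m$ boundaries contributes at most $2\varepsilon$. Suppose $l(\omega)=l\ge1$. The cosets of $V_{l-1}$ are intervals of length $2^{m-l+1}$, and the character $\omega$ takes opposite constant values on the two halves of each. A coset therefore contributes to $|\hat b'(\omega)|$ at most $2^{-l}$ times the oscillation of $b'$ on it. Summing over cosets,

$$|\hat b'(\omega)|\le4m\varepsilon\,2^{-l(\omega)}\le\eta\,\hat u(\omega).$$

This also holds at $\omega=0$, where $|\hat b'(0)|\le\varepsilon$. Hence $g''=u+(1-\eta)b'/\eta$ has non-negative Fourier transform. It equals 1 at $0$, so it is admissible. ∎

*Proof of Theorem 2.* Let $X$ and $X'$ have Gram matrices $g(x+y)$ and $g'(x+y)$. Every row of either matrix lists the values of $g$, so the datasets are homogeneous twins.

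Unit vectors with inner product $y$ have similarity

$$\phi(y)=e^{-k\sqrt{2-2y}}=\sum_{j\ge0}a_jy^j .$$

The power series of $1-\sqrt{1-y}$ has non-negative coefficients. Hence $a_j\ge0$, and $\sum_j a_j=\phi(1)=1$. For $0<\theta\le1$ we have $1-(1-\theta)^j\ge(1-1/e)\min(1,j\theta)$, so

$$\sum_ja_j\min(1,j\theta)\le\frac{1-\phi(1-\theta)}{1-1/e}\le3k\sqrt\theta.\tag{10}$$

#### The dataset $X$

Let $\theta=\max\{1/m,\ H(g)/\log n\}$, which is at most 1 and is $O(\log m/m)$. View $\phi(g)$ as a mixture of $m+1$ admissible functions: the powers $g^0,\dots,g^{m-1}$ and the normalized remainder. Each has entropy at most $\log n$, and $j\theta\ge1$ for $j\ge m$. By (9) and (10),

$$\log\mathrm{VS}_1(X)=H(\phi(g))\le\log(m+1)+3k\sqrt\theta\,\log n.$$

This is (7).

#### The dataset $X'$

Let $\delta=1-\phi(1-\eta)\le k\sqrt{2\eta}\le\sqrt2/m^2$. The function $\psi=\phi((1-\eta)g_0)/(1-\delta)$ is admissible. Expanding powers binomially shows that each of $\phi(g')$ and $\phi(g_0)$ equals $(1-\delta)\psi$ plus $\delta$ times an admissible function. By (9), their entropies differ by at most

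$$\delta\log n+H(\delta,1-\delta)=O(1/m).$$

This is the first equality in (8).

The same decomposition shows that the similarity matrices of $T$ and $X'$ differ entrywise by at most $\gamma=2\delta<1$. Let $\ell$ and $\ell'$ be their row functions from Section III, in either order. Then $\ell'(s)\ge\ell(s+\gamma)$ for $s<1-\gamma$, and $\ell'(s)\ge(1-s)/n$ for all $s$. Since $\ell\le1$,

$$-\int_0^1\log\ell'\le-\int_0^1\log\ell+\gamma\log(en/\gamma).$$

Thus $\log U_1(X')=\log U_1(T)+O(1/m)$. Theorem 1(b) gives $U_1(T)=\mathrm{VS}_1(T)$, which completes (8).

Finally, an orthonormal basis has off-diagonal similarity $z=e^{-\sqrt2k}$, so (9) gives

$$\log\mathrm{VS}_1(T)\ge(1-z)\log n.\tag{11}$$

For $k=\log m$ we have $z\log n\to0$, while the right side of (7) is $o(m)$. ∎

At $k=1$, equations (7), (8) and (11) give twins for which

$$\frac{\log(2\,\mathrm{VS}_1(X'))}{\log(2\,\mathrm{VS}_1(X))}=\Omega\Big(\sqrt{\frac{\log n}{\log\log n}}\Big).$$

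No pair of twins can do much better.

**Theorem 3.** *There is an absolute constant $C$ such that any Euclidean twins $X,X'$ with $n\ge2$ points, under the similarity (1) at any common scale, satisfy*

$$\log(2\,\mathrm{VS}_1(X'))\le C\sqrt{\log n}\,\log(2\,\mathrm{VS}_1(X)).$$

*Proof.* Rescale so that $k=1$. Let $r_{ij}$ be the distances, and let $\beta_i(r)$ be the fraction of points within distance $r$ of point $i$. The non-negative function $B(r)=-\mathbb E_i\log\beta_i(r)$ is the same for both twins.

If $r_{ij}\le(1-s)/4$, then $Z_{ij}^2\ge(1+s)/2$, so the corresponding entry of $(Z^{\circ2})^{[s]}$ is at least $1/2$. Theorem 1(a) therefore gives

$$\log\mathrm{VS}_1(X')\le\log4+4\int_0^{1/4}B(r)\,dr.\tag{12}$$

For a standard normal variable $\zeta$ and $r\ge0$, we have $e^{-r}=\mathbb E\,e^{-r^2/(2\zeta^2)}$. So the similarity matrix of $X$ is a mixture of Gaussian similarity matrices $G_\zeta$, which are PSD. Concavity of the von Neumann entropy and the lower bound of Theorem 4 (Appendix) give

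$$\log\mathrm{VS}_1(X)\ge\mathbb E\log\mathrm{VS}_1(G_\zeta)\ge\mathbb E\log D_1(G_\zeta^{\circ2}).$$

Put $R=|\zeta|\sqrt{\log n}$. Then $\mathbb E_j\,e^{-r_{ij}^2/\zeta^2}\le\beta_i(R)+1/n\le2\beta_i(R)$. On $[0,1]$ the density of $R$ is at least $c/\sqrt{\log n}$, for an absolute $c>0$. Hence

$$\log(2\,\mathrm{VS}_1(X))\ge\mathbb E\,B(R)\ge\frac{c}{\sqrt{\log n}}\int_0^1B(r)\,dr .$$

Combining this with (12) proves the claim. ∎

## V. Worked examples

### A. Equally similar elements

Take $n=10{,}000$ elements with all pairwise similarities equal to $1/2$. The eigenvalues of $Z/n$ are $0.50005$, once, and $0.00005$, with multiplicity $9{,}999$. So $\mathrm{VS}_1\approx200$. The bounds of [1] place it between about 2 and $10{,}000$. The matrix is a homogeneous ultrametric, so $U_1$ gives the exact value.

### B. A hub with many leaves

Fix $0<z<1$ and let $n$ be even. Let $Z$ be the Gram matrix of $n/2$ copies of a hub $e_0$ and the $n/2$ leaves $ze_0+\sqrt{1-z^2}\,e_i$, where the $e_i$ are orthonormal. Then $Z/n$ has the eigenvalue $(1-z^2)/n$ with multiplicity at least $n/2-1$, so

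$$\log\mathrm{VS}_1(Z)\ge\tfrac12(1-z^2)\log n-O(1).$$

In $Z^{\circ\alpha}$, hub rows have $\ell_i(s)\ge(1-s)/2$. Leaf rows have $\ell_i(s)\ge(z^\alpha-s)/2$ for $s<z^\alpha$, and $\ell_i(s)\ge(1-s)/n$ otherwise. Therefore

$$\log U_1(Z^{\circ\alpha})\le\tfrac12(1-z^\alpha)\log n+O(1).$$

At $q=1$, Theorem 1(a) is thus tight up to a constant on this family. For every $0<\alpha<2$, the ratio $\mathrm{VS}_1(Z)/U_1(Z^{\circ\alpha})$ grows at least as a power of $n$. So the square in part (a) cannot be replaced by a smaller power, whatever the constant, and homogeneity cannot be dropped from part (b).

## VI. Discussion

### A. What the eigenvalues add

LCR records how many neighbors each element has at each level of similarity. It does not record how those neighbors are related to one another. For homogeneous datasets and $0<q<2$, Theorem 1(b) says that no arrangement gives a larger VS than nested cliques. Theorem 2 shows that changing the arrangement alone can remove almost all of that diversity.

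The bound is also cheap to evaluate. Each $\ell_i$ is piecewise linear, so sorting the rows yields $U_q$ in $O(n^2\log n)$ operations, without computing eigenvalues.

### B. Limitations

The identity matrix shows that the constants in Theorem 1(a) and (c) cannot be less than 1. We have not determined their best values. A factor $\sqrt{\log\log n}$ separates Theorems 2 and 3. The twins are high-dimensional worst cases, and we make no claim that comparable pairs occur in practice.

## VII. Conclusion

How much, then, does LCR know about the Vendi score? For $0<q<2$ it supplies an upper bound as well as a lower bound. Among homogeneous datasets, the sharp form of that upper bound is attained precisely by trees. But LCR does not say where between the bounds a dataset lies. At $q=1$, in the worst case, any estimate built from LCR values at all orders and scales errs by a factor $n^{1/2-o(1)}$, essentially the error of always guessing $\sqrt n$.

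## Appendix: The best comparisons at a single scale

The inequalities below follow from classical results. What we add is their translation to LCR and the optimality of the exponents.

**Theorem 4.** *For every PSD similarity matrix,*

$$D_q(Z^{\circ a})\le\mathrm{VS}_q(Z)\le D_q(Z^{\circ b}),$$

*with the following exponents.*

| Order | $a$ | $b$ |
|---|---|---|
| $0<q\le1$ | $2$ | no finite exponent works |
| $1<q\le2$ | $2$ | $2/(q-1)$ |
| $2\le q<\infty$ | $q/(q-1)$ | $2$ |

*No larger $a$ or smaller $b$ works, even at the cost of a constant factor.*

Since $a>1$, this strengthens Theorem 1 of [1] at every finite positive order.

*Proof. The exponent 2.* Let $\psi_a$ be orthonormal eigenvectors for the $\lambda_a$. For each $i$, put mass $n\lambda_a\psi_a(i)^2$ at $\lambda_a$. This is a probability distribution with mean $\mathbb E_jZ_{ij}^2$, and its average over $i$ puts mass $\lambda_a$ at $\lambda_a$. Apply Jensen's inequality to the function $f$ of Lemma 2, which is convex for $q\le2$ and concave for $q\ge2$, and average over $i$.

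*The exponent $q/(q-1)$.* For symmetric $Z$ and $q\ge2$, Russo's Hausdorff–Young inequality [17] states that

$$\operatorname{tr}|Z|^q\le\sum_i\Big(\sum_j|Z_{ij}|^{q/(q-1)}\Big)^{q-1}.$$

Divide by $n^q$ and raise to the power $1/(1-q)$.

*The exponent $2/(q-1)$.* Epstein [18] proved that $A\mapsto\operatorname{tr}(B^*A^\theta B)^{1/\theta}$ is concave on PSD matrices, for fixed $B$ and $0<\theta\le1$. Write $Z_{ij}=\langle v_i,v_j\rangle$ and $\sigma=\mathbb E_j\,v_jv_j^\top$. Taking $\theta=q-1$ and $B=v_iv_i^\top$ gives

$$\langle v_i,\sigma^{q-1}v_i\rangle\ge\big(\mathbb E_jZ_{ij}^{2/(q-1)}\big)^{q-1}.$$

The left side averages to $\operatorname{tr}\sigma^q=\sum_a\lambda_a^q$, and the bound follows.

*Optimality.* Both $\mathrm{VS}_q(Z)$ and $D_q(Z^{\circ\alpha})$ are multiplicative under Kronecker products. So one violation of an inequality produces violations by arbitrarily large factors.

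Take two elements with similarity $z$. As $z\to0$,

$$\log\frac2{\mathrm{VS}_q(Z)}\sim\frac{qz^2}2,\qquad\log\frac2{D_q(Z^{\circ\alpha})}\sim z^\alpha .$$

This forces $a\le2\le b$. As $z\to1$, the ratio $\log\mathrm{VS}_q(Z)/\log D_q(Z^{\circ\alpha})$ tends to $q/((q-1)\alpha)$ if $q>1$, and to infinity if $q\le1$. This forces $a\le q/(q-1)$ in the first case and excludes every finite $b$ in the second.

Finally, let $q>1$ and repeat one of the two elements $n-1$ times. As $n\to\infty$,

$$\mathrm{VS}_q(Z)^{1-q}=1-\frac{q-qz^2}{n}+o(1/n),$$

$$D_q(Z^{\circ b})^{1-q}=1-\frac{q-(q-1)z^b-z^{b(q-1)}}n+o(1/n).$$

The upper bound requires $qz^2\ge z^{b(q-1)}$ for all $0<z<1$, and hence $b\ge2/(q-1)$. ∎

The Jensen argument also applies to every real $q\le0$, with VS computed from the nonzero eigenvalues. The full-rank hypothesis imposed in [1] at negative orders is therefore unnecessary.
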